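# A Short Analysis of the *p*-Norm Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gentile (2003) proves three theorems on the *p*-norm algorithms. The deepest bounds the loss against infinitely many experts when the exponent *p* and the learning rate both change during the run. We give a short proof of this theorem for the same algorithm. The proof rests on one observation: a suitably shifted measure of progress, divided by the learning rate, does not decrease when the parameters change. We obtain smaller constants and need no restriction on how fast the pool of experts grows. We also derive the other two theorems, on linear regression and deterministic classification, in their full generality. The proofs use only Hölder's inequality and one-variable calculus.

**Keywords:** on-line learning, loss bounds, dual norms, self-confident algorithms, time-varying link functions

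## 1. Introduction

An on-line learner repeatedly sees an instance, predicts its label, and then revises a weight vector in the light of the true label. The *p*-norm algorithms make this revision by passing the weights through a link function, adding a multiple of the instance, and passing back. They were introduced for classification by Grove, Littlestone, and Schuurmans (2001).

Gentile (2003), extending Gentile and Littlestone (1999), adapted these algorithms to regression. He also showed that taking *p* logarithmic in the dimension gives loss bounds that are logarithmic in the dimension. We refer to the statements of that paper with the prefix G. Theorems G7 and G8 treat regression and classification with fixed *p*. Theorem G15 lets *p* increase, so that the learner can compete with an infinite set of experts.

Theorem G15 is our main target. Its difficulty is that the measure of progress depends on *p*, so the one-trial inequalities no longer telescope. The original proof controls the discrepancy through a maximization lemma, a split on the signs of the weights, and five further inequalities. Four of these are proved by induction on the dimension and a Kuhn–Tucker analysis. The resulting error terms are then made to telescope one at a time, under the hypothesis $N_{t+1}\le N_t^2/e$ on the sizes of the active pools.

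We replace all of this by a single monotonicity statement (Lemma 6). The reciprocal of the learning rate already contains the factor $\sqrt{p-1}$, and the growth of that factor pays for the change of link function. Thus the change leaves no error terms to sum. Theorem G15 states that

$$L_T\le A+\sqrt{112\,p_TA}+135\,p_T+2e,$$

where $L_T$ is the learner's loss and $A$ is the comparison term defined in Section 5.2. We prove

$$L_T\le A+\sqrt{44\,p_TA}+49\,p_T$$

without the growth hypothesis (Theorem 7).

So that all three theorems are covered, we also prove Theorems G7 and G8. Short proofs in the fixed-exponent setting are well known; see Kivinen, Warmuth, and Hassibi (2006), Cesa-Bianchi and Lugosi (2006), and Orabona (2019). Our proofs of these two theorems condense the standard arguments, and we claim no advance on them. The new simplification concerns Theorem G15.

Section 2 fixes notation and Section 3 describes the algorithms. Section 4 proves the basic inequality and the bounds for fixed *p*. Section 5 contains the main proof, which does not depend on Sections 4.1, 4.2 or 5.1.

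## 2. Preliminaries

In trial $t=1,\dots,T$ the learner holds a weight vector $\mathbf w_t$, receives an instance $\mathbf x_t$, predicts $\hat y_t$, and is told the label $y_t$. The sequence of examples is arbitrary. The learner is compared with a fixed vector $\mathbf u$.

Throughout, $p\ge2$ and $q=p/(p-1)\in(1,2]$ are dual exponents, so $(p-1)(q-1)=1$. The same convention applies to $p',q'$ and to $p_t,q_t$. We use the standard consequence of Hölder's inequality that, if $\mathbf w$ has at most $N$ nonzero components and $1\le q'\le q$, then

$$\|\mathbf w\|_q\le\|\mathbf w\|_{q'}\le N^{1/q'-1/q}\,\|\mathbf w\|_q. \tag{1}$$

## 3. The *p*-norm algorithms

The link function is defined by $\mathbf f_q(\mathbf 0)=\mathbf 0$ and

$$\mathbf f_q(\mathbf w)_i=\operatorname{sign}(w_i)\,|w_i|^{q-1}\,\|\mathbf w\|_q^{2-q}\qquad(\mathbf w\ne\mathbf 0).$$

The map $\mathbf f_p$ is defined in the same way, with $p$ in place of $q$.

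**Lemma 1.** *For all $\mathbf w\in\mathbb R^n$ and $\lambda\in\mathbb R$,*

$$\mathbf f_q(\lambda\mathbf w)=\lambda\mathbf f_q(\mathbf w),\qquad \|\mathbf f_q(\mathbf w)\|_p=\|\mathbf w\|_q,\qquad \mathbf w\cdot\mathbf f_q(\mathbf w)=\|\mathbf w\|_q^2,\qquad \mathbf f_p(\mathbf f_q(\mathbf w))=\mathbf w.$$

*The same holds with $p$ and $q$ exchanged.*

**Proof:** The first identity is immediate. It reduces the others to the case $\|\mathbf w\|_q=1$, where they follow from $(q-1)p=q$ and $(q-1)(p-1)=1$. ∎

Every algorithm below is built from steps of the form

$$\mathbf w^+=\mathbf f_p\big(\mathbf f_q(\mathbf w)+a\mathbf x\big),\qquad a\in\mathbb R. \tag{2}$$

The two algorithms with fixed $p$ start from any $\mathbf w_1\in\mathbb R^n$ and use a learning rate $\eta>0$. The *regression algorithm* predicts $\hat y_t=\mathbf w_t\cdot\mathbf x_t$ for a real label. The *classification algorithm* predicts $\hat y_t=\operatorname{sign}(\mathbf w_t\cdot\mathbf x_t)$, with $\operatorname{sign}(0)=1$, for a label in $\{-1,+1\}$. Both obtain $\mathbf w_{t+1}$ from $\mathbf w_t$ by (2), with $\mathbf x=\mathbf x_t$ and $a=\eta(y_t-\hat y_t)$.

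We measure progress towards $\mathbf u$ by

$$\Phi_q(\mathbf w)=\mathbf u\cdot\mathbf f_q(\mathbf w)-\tfrac12\|\mathbf w\|_q^2 .$$

The Bregman divergence in Gentile's statements is $d(\mathbf u,\mathbf w)=\frac12\|\mathbf u\|_q^2-\Phi_q(\mathbf w)$. It is nonnegative because $\mathbf u\cdot\mathbf f_q(\mathbf w)\le\|\mathbf u\|_q\|\mathbf w\|_q$.

## 4. Loss bounds for a fixed exponent

The next lemma is the sharp smoothness inequality for $\ell_p$ (Ball, Carlen, & Lieb, 1994). We include the usual second-derivative argument (cf. Pinelis, 1994; Grove et al., 2001).

**Lemma 2.** *For all $\boldsymbol\theta,\mathbf x\in\mathbb R^n$,*

$$\tfrac12\|\boldsymbol\theta+\mathbf x\|_p^2\le\tfrac12\|\boldsymbol\theta\|_p^2+\mathbf f_p(\boldsymbol\theta)\cdot\mathbf x+\tfrac12(p-1)\|\mathbf x\|_p^2. \tag{3}$$

*Consequently, every step (2) satisfies*

$$\Phi_q(\mathbf w^+)-\Phi_q(\mathbf w)\ge a(\mathbf u-\mathbf w)\cdot\mathbf x-\tfrac12a^2(p-1)\|\mathbf x\|_p^2. \tag{4}$$

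**Proof:** If $\boldsymbol\theta$ is a multiple of $\mathbf x$, Lemma 1 gives equality in (3) with $1$ in place of $p-1$, which suffices. Otherwise $\mathbf v=\boldsymbol\theta+s\mathbf x$ is nonzero for all real $s$, and $\nu(s)=\|\mathbf v\|_p$ is twice continuously differentiable.

Differentiating $\nu^p=\sum_i|v_i|^p$ once gives $(\frac12\nu^2)'=\mathbf f_p(\mathbf v)\cdot\mathbf x$. Differentiating it twice and applying Hölder's inequality gives

$$\nu^{p-2}\big(\nu\nu''+(p-1)(\nu')^2\big)=(p-1)\sum_i|v_i|^{p-2}x_i^2\le(p-1)\,\nu^{p-2}\|\mathbf x\|_p^2 .$$

Since $p-1\ge1$, we get $(\frac12\nu^2)''=\nu\nu''+(\nu')^2\le(p-1)\|\mathbf x\|_p^2$. Taylor's formula on $[0,1]$ yields (3). For (4), apply (3) to $\mathbf f_q(\mathbf w)$ and $a\mathbf x$, and use Lemma 1. ∎

### 4.1. Linear regression

As in Cesa-Bianchi, Long, and Warmuth (1996) and Kivinen and Warmuth (1997), it remains to complete a square.

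**Theorem 3.** *Let $c,K>0$, and suppose $(p-1)\|\mathbf x_t\|_p^2\le K$ for all $t$. With $\eta=\frac{c}{(1+c)K}$, the regression algorithm satisfies, for every $\mathbf u\in\mathbb R^n$,*

$$\sum_{t=1}^T\tfrac12(y_t-\hat y_t)^2\le(1+c)\sum_{t=1}^T\tfrac12(y_t-\mathbf u\cdot\mathbf x_t)^2+\frac{1+c}{c}\,K\,d(\mathbf u,\mathbf w_1).$$

**Proof:** Put $\varepsilon=y_t-\hat y_t$ and $\xi=y_t-\mathbf u\cdot\mathbf x_t$. By (4) with $a=\eta\varepsilon$,

$$\frac2\eta\big(\Phi_q(\mathbf w_{t+1})-\Phi_q(\mathbf w_t)\big)\ge2\varepsilon(\varepsilon-\xi)-\frac{c\,\varepsilon^2}{1+c}=\varepsilon^2-(1+c)\xi^2+\frac{(\varepsilon-(1+c)\xi)^2}{1+c}.$$

Discard the last term, sum over $t$, and use $\Phi_q(\mathbf w_{T+1})\le\frac12\|\mathbf u\|_q^2$. ∎

If $\|\mathbf x_t\|_p\le X_p$, take $K=(p-1)X_p^2$. Since $d(\mathbf u,\mathbf 0)=\frac12\|\mathbf u\|_q^2$, this gives both bounds of Theorem G7.

### 4.2. Deterministic binary classification

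The following is Theorem G8. Its proof is the Perceptron argument of Block (1962) and Novikoff (1962), which Grove et al. (2001) carried over to general $p$.

**Theorem 4.** *Let $\mathcal M$ be the set of trials in which the classification algorithm errs. Let $\eta,\gamma>0$, $\mathbf u\in\mathbb R^n$, $U\ge\|\mathbf u\|_q$, and $X\ge\|\mathbf x_t\|_p$ for all $t\in\mathcal M$. Put*

$$B=(p-1)X^2U^2,\qquad D=\sum_{t\in\mathcal M}\max\{0,\gamma-y_t\mathbf u\cdot\mathbf x_t\},\qquad C=\mathbf u\cdot\mathbf f_q(\mathbf w_1).$$

*Then*

$$|\mathcal M|\le\frac D\gamma-\frac{C}{2\eta\gamma}+\frac B{2\gamma^2}+\frac1{2\gamma^2}\sqrt{4\gamma BD+B^2-\frac{2\gamma BC}\eta+\frac{\|\mathbf w_1\|_q^2U^2\gamma^2}{\eta^2}}\;.$$

**Proof:** Write $M=|\mathcal M|$, $m=\frac D\gamma-\frac C{2\eta\gamma}$, $b=\frac B{2\gamma^2}$ and $h=\frac{U\|\mathbf w_1\|_q}{2\eta\gamma}$. The claim is $M\le m+b+\sqrt{b^2+2bm+h^2}$. Hölder's inequality gives $m\ge-h$, so the radicand is nonnegative. We may therefore assume $M>m$.

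The vector $\boldsymbol\theta_t=\mathbf f_q(\mathbf w_t)$ changes only on mistakes. It then gains $2\eta y_t\mathbf x_t$, and $y_t\mathbf w_t\cdot\mathbf x_t\le0$. Summing these increments for the first inequality below, and summing (3) for the last, we get

$$2\eta\gamma(M-m)\le\mathbf u\cdot\boldsymbol\theta_{T+1}\le U\|\boldsymbol\theta_{T+1}\|_p\le U\sqrt{\|\mathbf w_1\|_q^2+4\eta^2(p-1)X^2M}.$$

Thus $(M-m)^2\le h^2+2bM$, that is, $(M-m-b)^2\le b^2+2bm+h^2$. ∎

## 5. Logarithmic behavior

### 5.1. Finitely many attributes

If $p=k\ln n\ge2$, then $\|\mathbf x\|_p\le e^{1/k}\|\mathbf x\|_\infty$ on $\mathbb R^n$. Also $\|\mathbf u\|_q\le\|\mathbf u\|_1$.

Suppose $\|\mathbf x_t\|_\infty\le X_\infty$, $k=2$ and $\mathbf w_1=\mathbf 0$. Then Theorem 3 applies with $K=2e(\ln n)X_\infty^2$, and its last term is at most $\frac{e(1+c)}c(\ln n)X_\infty^2\|\mathbf u\|_1^2$. This is Corollary G9. Likewise, Corollary G10 follows from Theorem 4 with $U=\|\mathbf u\|_1$ and $X=e^{1/k}\max_{t\in\mathcal M}\|\mathbf x_t\|_\infty$.

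### 5.2. Randomized binary classification with infinitely many experts

Now $\mathbf x_t\in[-1,1]^\infty$ lists the predictions of countably many experts, and $y_t\in\{-1,+1\}$. For the rest of this section, fix $\mathbf u\in\mathbb R^\infty$ with $\|\mathbf u\|_1\le1$. Table 1 restates the algorithm of Gentile's Table 2.

*Table 1.* The algorithm for infinitely many experts.

> The parameters are integers $3\le N_1\le N_2\le\cdots$. Start with $\mathbf w_1=\mathbf 0$ and $L_0=0$. In trial $t$:
>
> 1. Form $\mathbf x_t'$ by setting to zero all components of $\mathbf x_t$ after the first $N_t$.
> 2. Put
> $$p_t=2\ln N_t,\qquad \kappa_t=e(p_t-1),\qquad \alpha_t=\sqrt{\frac{\kappa_t}{\kappa_t+L_{t-1}+1}},\qquad \eta_t=\frac{2\alpha_t}{\kappa_t}.$$
> 3. Predict with the point $\hat y_t$ of $[-1,1]$ nearest to $\mathbf w_t\cdot\mathbf x_t'/(1-\alpha_t)$.
> 4. Receive $y_t$. Put $l_t=\frac12|y_t-\hat y_t|$ and $L_t=L_{t-1}+l_t$.
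> 5. If $l_t=0$, keep the weights. Otherwise put
> $$\mathbf w_t^+=\mathbf f_{p_t}\big(\mathbf f_{q_t}(\mathbf w_t)+\eta_ty_t\mathbf x_t'\big),\qquad \mathbf w_{t+1}=\frac{\mathbf w_t^+}{\max\{1,\|\mathbf w_t^+\|_{q_t}\}}.$$

The vectors $\mathbf x_t'$, $\mathbf w_t$, $\mathbf w_t^+$ and $\mathbf w_{t+1}$ vanish after component $N_t$, so the finite-dimensional lemmas apply to them.

We shift the measure of progress by a constant:

$$G_q(\mathbf w)=\tfrac{15}2+\Phi_q(\mathbf w).$$

The constant is chosen to give the lower bound $6$ in the first of the next two lemmas, which is what the second one needs.

**Lemma 5.** *Let $\mathbf w$ have finitely many nonzero components. Then $G_q(\mathbf w)\le8$. If $\|\mathbf w\|_q\le1$, then $G_q(\mathbf w)\ge6$. If $\|\mathbf w\|_q\ge1$, then $G_q(\mathbf w/\|\mathbf w\|_q)\ge G_q(\mathbf w)$.*

**Proof:** For $\|\mathbf v\|_q=1$ and $r\ge0$ we have $G_q(r\mathbf v)=\frac{15}2+\beta r-\frac12r^2$, where $\beta=\mathbf u\cdot\mathbf f_q(\mathbf v)\in[-1,1]$. This quadratic in $r$ is at most $8$, is at least $6$ on $[0,1]$, and decreases on $[1,\infty)$. ∎

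**Lemma 6.** *Let $N\ge3$ and $p'\ge p=2\ln N$. If $\mathbf w$ has at most $N$ nonzero components and $\|\mathbf w\|_q\le1$, then*

$$\sqrt{p'-1}\;G_{q'}(\mathbf w)\ge\sqrt{p-1}\;G_q(\mathbf w).$$

**Proof:** The case $\mathbf w=\mathbf 0$ is clear. Otherwise put

$$r=\|\mathbf w\|_q,\qquad \lambda=\frac{\|\mathbf w\|_{q'}}r,\qquad \rho=\frac{p-1}{p'-1}=\frac{q'-1}{q-1},\qquad \delta=1-\rho\in[0,1).$$

Since $p/p'\ge\rho$, we have $1/q'-1/q=1/p-1/p'\le\delta/p$. Hence (1) and $N^{2/p}=e$ give

$$1\le\lambda^2\le e^\delta\le1+2\delta,\qquad\text{and so}\qquad 1\le\lambda\le1+\delta. \tag{5}$$

Fix $i$ and let $z=(|w_i|/r)^{q-1}\in[0,1]$. The $i$-th components of $\mathbf f_q(\mathbf w)$ and $\mathbf f_{q'}(\mathbf w)$ have the same sign. Their absolute values are $rz$ and $r\lambda^{2-q'}z^\rho$, respectively. Concavity gives $z^\rho\le\rho z+\delta\le z+\delta$. Since $0\le2-q'\le1$, it follows that

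$$z\le\lambda^{2-q'}z^\rho\le(1+\delta)z^\rho\le z+2\delta.$$

Thus $\|\mathbf f_{q'}(\mathbf w)-\mathbf f_q(\mathbf w)\|_\infty\le2\delta$. Using $\|\mathbf u\|_1\le1$ and (5), we obtain

$$G_q(\mathbf w)-G_{q'}(\mathbf w)\le2\delta+\tfrac12r^2(\lambda^2-1)\le3(1-\rho)\le6(1-\sqrt\rho)\le(1-\sqrt\rho)\,G_q(\mathbf w),$$

where the last step is Lemma 5. So $G_{q'}(\mathbf w)\ge\sqrt\rho\,G_q(\mathbf w)$. ∎

We can now prove the main result.

**Theorem 7.** *Run the algorithm of Table 1 on any sequence of $T$ examples. For any $\mathbf u$ with $\|\mathbf u\|_1\le1$ and any $t_0\in\{0,\dots,T\}$, put*

$$D_t=\max\{0,1-y_t\mathbf u\cdot\mathbf x_t'\},\qquad A=L_{t_0}+\frac12\sum_{t_0<t\le T,\ l_t>0}D_t .$$

*Then*

$$L_T\le A+4\sqrt{\kappa_TA}+18\kappa_T\le A+\sqrt{44\,p_TA}+49\,p_T .$$

**Proof:** A trial with $l_t=0$ changes neither the weights nor the cumulative loss. Delete all such trials, together with their $N_t$, and renumber $t_0$ accordingly. This preserves $L_T$ and $A$ and does not increase $\kappa_T$. If no trial remains, there is nothing to prove. So assume $l_t>0$ for every $t$.

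Set $N_{T+1}=N_T$, and for $1\le t\le T+1$ define

$$V_t=\frac{G_{q_t}(\mathbf w_t)}{\eta_t}=\tfrac12\sqrt{\kappa_t+L_{t-1}+1}\,\cdot\sqrt{\kappa_t}\;G_{q_t}(\mathbf w_t).$$

The first square root is nondecreasing in $t$. Lemmas 6 and 5, applied to $\mathbf w_{t+1}$ with $N=N_t$, therefore give

$$V_{t+1}\ge\frac{G_{q_t}(\mathbf w_{t+1})}{\eta_t}>0. \tag{6}$$

Also $V_1>0$, because $\mathbf w_1=\mathbf 0$.

The number $y_t\hat y_t=1-2l_t$ is less than $1$, and it is the point of $[-1,1]$ nearest to $y_t\mathbf w_t\cdot\mathbf x_t'/(1-\alpha_t)$. Hence

$$y_t\mathbf w_t\cdot\mathbf x_t'\le(1-\alpha_t)(1-2l_t).$$

Moreover, $\|\mathbf x_t'\|_{p_t}^2\le N_t^{2/p_t}=e$. Apply (6) and the last part of Lemma 5, and then (4):

$$\begin{aligned}
V_{t+1}-V_t&\ge\frac{G_{q_t}(\mathbf w_t^+)-G_{q_t}(\mathbf w_t)}{\eta_t}\\
&\ge y_t\mathbf u\cdot\mathbf x_t'-y_t\mathbf w_t\cdot\mathbf x_t'-\tfrac12\eta_t\kappa_t\\
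&\ge(1-D_t)-(1-\alpha_t)(1-2l_t)-\alpha_t\\
&=2(1-\alpha_t)l_t-D_t .
\end{aligned}$$

Summing over $t_0<t\le T$ and using $V_{t_0+1}>0$ gives

$$L_T\le A+\sum_{t=1}^T\alpha_tl_t+\tfrac12V_{T+1}. \tag{7}$$

Write $\kappa=\kappa_T$ and $Z=\sqrt{\kappa+L_T+1}$. By Lemma 5, $\frac12V_{T+1}\le2\sqrt\kappa\,Z$. Since $L_t\le L_{t-1}+1$,

$$\alpha_tl_t\le\sqrt\kappa\;\frac{L_t-L_{t-1}}{\sqrt{L_t}}\le2\sqrt\kappa\,\big(\sqrt{L_t}-\sqrt{L_{t-1}}\big),$$

so the sum in (7) is also at most $2\sqrt\kappa\,Z$. Thus

$$L_T\le A+4\sqrt\kappa\,Z. \tag{8}$$

Substituting $L_T=Z^2-\kappa-1$ and using $\kappa\ge e$, we get

$$(Z-2\sqrt\kappa)^2\le A+5\kappa+1\le A+\tfrac{25}4\kappa .$$

Hence $Z\le\sqrt A+\frac92\sqrt\kappa$, and (8) gives the first bound. The second follows from $\kappa\le ep_T$, $16e<44$ and $18e<49$. ∎

Theorem 7 implies Theorem G15. The algorithm, the comparison class and the quantity $A$ are the same, every constant is at most the original one, and the hypotheses $N_1\ge4$ and $N_{t+1}\le N_t^2/e$ are replaced by $N_1\ge3$. The proof concerns a single run, so $N_t$ may depend on earlier losses, as it does in Corollary G16.

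We close this section by relating the proof to earlier work. The one-trial loss inequality and the summation of $\alpha_tl_t$ belong to the self-confident analysis of Auer and Gentile (2000), as does the use of a bounded measure of progress to accommodate a decreasing learning rate. Splitting the effect of a change of exponent into a change of norm and a sup-norm change of link function is Gentile's idea. What we add is Lemma 6, with its direct two-sided estimate of the link function, and the resulting inequality (6). These replace Lemmas G13 and G14, both of Gentile's appendices, and the estimates from his display (13) to his display (18). We know of no other proof of Theorem G15.

The closest later analysis is that of Orabona, Crammer, and Cesa-Bianchi (2015), who also use an increasing logarithmic exponent and argue by monotonicity. Their algorithm carries the *dual* vector from one trial to the next, so monotonicity follows from the ordering of the regularizers. Table 1 carries the *weight* vector, whose dual image moves when $p$ changes, so their lemma does not directly cover it. Nonuniform priors and growing pools can also be handled by other algorithms (e.g., Luo & Schapire, 2015; Mourtada & Maillard, 2017), but those results do not bound the loss of this one.

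## 6. Conclusions and open problems

All three theorems of Gentile (2003) follow from the smoothness inequality of Lemma 2. Letting the exponent grow requires only one additional fact, Lemma 6, and the pool of experts may then grow at any rate.

We have not optimized the constants in Theorem 7, and we do not know the best coefficient of $\sqrt{\kappa_TA}$ for this algorithm. The bound also still depends on the final pool size $N_T$, even when the best expert has a small index. For this reason it does not extend Gentile's model selection guarantee to polynomially decaying priors.
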